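# The Price of an Underdetermined Model: Minimax Excess Risk in Partially Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of misspecified partially linear regression, among estimators that return a partially linear function. The loss is quadratic, the responses are bounded, and the nonparametric part lies in a Hölder ball of smoothness $s>m/2$ in $m$ uniformly distributed variables. Suppose that the $d\ge2$ unconstrained linear features have norm at most one and a Gram matrix with eigenvalues at least $1/(24d)$. For $n\gtrsim d\log d$, the rate at constant confidence is
$$n^{-\frac{2s}{2s+m}}+\frac dn\,\min\Big\{\frac1\kappa,\ d,\ \Big(\frac nd\Big)^{\frac m{2s+2m}}\Big\},$$
where $\kappa\in[0,1]$ measures how well the two parts can be told apart. Without identifiability, the rate can thus be polynomially worse than the sum of the parametric and nonparametric rates. Least squares attains it. We also give the rate for an arbitrary nonparametric design when $\kappa\le1/2$. Finally, we show that $L^q$–$L^2$ equivalence of the features restores the additive bound for $q>2+4s/m$, but not for $q<2+4s/m$.

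## 1 Introduction

A partially linear predictor has the form $h(z)+\langle\theta,w\rangle$. Huang and Szepesvári [2014] bounded the excess risk of empirical risk minimization over such predictors when $\theta$ is unconstrained and the model may be both misspecified and *underdetermined*. The latter means that the nonparametric part may be able to imitate the linear part. Their bound is of order $n^{-1/2}$, with constants that depend on the dimension $d$ and on the smallest eigenvalue of the Gram matrix.

For the squared loss and a convex class, the natural improvement to aim for is the nonparametric rate plus $d/n$. Additive rates of this kind, with sparsity in place of dimension, are known for well-specified, identifiable models [Müller and van de Geer, 2015, Yu et al., 2019]. One would also expect identifiability to be irrelevant, since a prediction does not depend on how it is split into two parts.

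We show that both expectations fail. Take Lipschitz functions of one uniform variable and $d\asymp n^{1/3}$ well-conditioned features. Both terms of the additive rate are then of order $n^{-2/3}$, and this is the minimax rate if the model is identifiable with a fixed margin. Without that assumption, the minimax rate among partially linear estimators is $n^{-1/2}$. Our theorems give the whole transition, with no logarithmic gaps.

The closest lower bounds concern linear regression. Shamir [2015] showed that rare inputs of large leverage limit every estimator that returns a linear function. Vaškevičius and Zhivotovskiy [2020] used the correlation of leverage and noise to prove that norm-constrained least squares can have excess risk of order $d^{3/2}/n$. We borrow the idea of a rare event on which both are large. What is new is that a nonparametric component, by concealing the features outside this event, multiplies its cost for every partially linear estimator.

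Our upper bounds follow the separation into multiplier and quadratic processes of Mendelson [2015], and use an argument of Guédon et al. [2007] presented by van de Geer [2014]. Moment thresholds for least squares were found by Han and Wellner [2019] for heavy-tailed noise, whereas our responses are bounded. The minimax results of Hu and Simchi-Levi [2026] concern estimation of the linear coefficient rather than prediction.

## 2 Problem Setting and Notation

We observe $n$ independent copies of $(X,Y)\sim P$, where $X=(Z,W)\in[0,1]^m\times\mathbb R^d$. Fix $s>m/2$ and put $\alpha=m/s\in(0,2)$.

Let $\mathcal H$ be the unit Hölder ball of smoothness $s$ on $[0,1]^m$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by one, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant one. The class is convex and compact in the supremum norm, and its covering numbers satisfy [Kolmogorov and Tikhomirov, 1959]
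$$\log N(t,\mathcal H,\|\cdot\|_\infty)\lesssim t^{-\alpha},\qquad t>0.\tag{1}$$

Let $\mathcal G=\{x\mapsto\langle\theta,w\rangle:\theta\in\mathbb R^d\}$ and $L(f)=\mathbb E(Y-f(X))^2$, and let $L_n$ be the empirical risk. We write $f^*=h^*+g^*$ for a minimizer of $L$ over $\mathcal H+\mathcal G$, and $f_n$ for any minimizer of $L_n$ over this class. The excess risk of $f$ is $\mathcal E(f)=L(f)-L(f^*)$.

An estimator is *partially linear* if it returns a function $\hat h(z)+\langle\hat\theta,w\rangle$. We allow any measurable $\hat h$, so penalized, kernel and backfitting estimators are included. Given $\delta$ and a family $\mathcal P$ of distributions, let $\mathfrak M(\mathcal P)$ be the infimum of those $z$ for which some partially linear estimator $\hat f$ satisfies $\mathbb P(\mathcal E(\hat f)>z)\le\delta$ for all $P\in\mathcal P$.

The norms of $L^2(P)$, $L^2(P_n)$ and $L^\infty(P)$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_\infty$, where $P_n$ is the empirical measure. The Euclidean and operator norms are $\|\cdot\|_2$. Constants depend only on $s$ and $m$, and on $q$ and $\Lambda$ when Assumption 3.4 is used.

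## 3 Assumptions and Results

**Assumption 3.1** (Boundedness). *Almost surely $|Y|\le1$ and $\|W\|_2\le1$. The Gram matrix $\Sigma=\mathbb E[WW^\top]$ satisfies $\Sigma\succeq I/B$.*

Thus $B$ plays the role of $1/\lambda_{\min}$ in Huang and Szepesvári [2014]. Taking traces gives $B\ge d$, so $B\asymp d$ is the best possible conditioning.

**Assumption 3.2** (Identifiability at level $\kappa\in[0,1]$). *$\mathbb E[\operatorname{Cov}(W\mid Z)]\succeq\kappa\Sigma$.*

For $\kappa>0$ this quantifies the condition of Robinson [1988]. For $\kappa=0$ it is vacuous, and we set $1/\kappa=\infty$.

**Assumption 3.3** (Uniform design). *$Z$ is uniform on $[0,1]^m$.*

**Assumption 3.4** ($q$ moments). *$\|g\|_{L^q(P)}\le\Lambda\|g\|$ for all $g\in\mathcal G$.*

Define
$$k_0=n^{\frac\alpha{2+\alpha}},\qquad k_1=\Big(\frac n{B^2}\Big)^{\frac\alpha{2+\alpha}},\qquad k_2=\Big(\frac nB\Big)^{\frac\alpha{2+2\alpha}},\qquad K=\min\Big\{\frac1\kappa,\,d,\,k_2\Big\}.$$
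The usual nonparametric rate is $k_0/n=n^{-2s/(2s+m)}$. Throughout, for a sufficiently large constant $C_0$, we assume
$$d\ge2,\qquad B\ge24d,\qquad 0<\delta\le1/4,\qquad n\ge C_0B\log(2d/\delta).\tag{2}$$
In particular $K\ge1$. The condition $B\ge24d$ is needed only for the lower bounds.

**Theorem 3.1.** *Assume (2), and let $\mathcal P$ consist of the distributions satisfying Assumptions 3.1 to 3.3. Then*
$$\mathfrak M(\mathcal P)\asymp n^{-\frac2{2+\alpha}}+\frac Bn\Big(K+\log\frac1\delta\Big).$$
*The upper bound is attained by $f_n$. The lower bound holds even if $\Sigma$ is required to have condition number at most $5$.*

If the law of $Z$ is unrestricted, as in Huang and Szepesvári [2014], the nonparametric term is inflated as well.

**Theorem 3.2.** *Assume (2) and $\kappa\le1/2$, and let $\mathcal P$ consist of the distributions satisfying Assumptions 3.1 and 3.2. Then*
$$\mathfrak M(\mathcal P)\asymp B^{\frac{2-\alpha}{2+\alpha}}\,n^{-\frac2{2+\alpha}}+\frac Bn\Big(K+\log\frac1\delta\Big),$$
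*and the upper bound is attained by $f_n$.*

The last theorem describes conditions that can replace identifiability. Put $q^*=2+4/\alpha$.

**Theorem 3.3.**

*(i) Let (2) and Assumption 3.1 hold. Suppose that either $\mathbb E[Y\mid X]\in\mathcal H+\mathcal G$, or Assumption 3.4 holds with $q>q^*$. Then, with probability at least $1-\delta$,*
$$\mathcal E(f_n)\lesssim n^{-\frac2{2+\alpha}}+\frac Bn\log\frac1\delta .$$

*(ii) For every $q\in[2,q^*)$ there are $\Lambda,\gamma>0$ with the following property. Let $d=\lceil k_0\rceil$, $B=24d$ and $\delta=1/4$, and let $\mathcal P$ consist of the distributions satisfying Assumptions 3.1, 3.3 and 3.4. Then, for all large $n$,*
$$\mathfrak M(\mathcal P)\gtrsim n^\gamma\Big(n^{-\frac2{2+\alpha}}+\frac Bn\Big).$$

Since $q^*>4$, bounded kurtosis of the features does not suffice for any $s>m/2$.

## 4 Discussion

The factor $K$ arises as follows. Although $Y$ is bounded, the residual $Y-f^*(X)$ can be of order $\sqrt B$ on an event of probability $1/B$. Suppose that outside this event $k$ of the features coincide with smooth functions of $Z$. Their coefficients can then be learned only from the rare, noisy observations, and each costs $B/n$.

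Three constraints limit $k$. There are only $d$ features. Identifiability requires $k\lesssim1/\kappa$. Finally, $\mathcal H$ must be able to cancel the $k$ features at the relevant amplitude, which requires $k\lesssim k_2$. Theorem 3.1 says that no other mechanism is more costly.

Our results concern the squared loss only, and we do not settle the case $q=q^*$. The lower bounds do not cover predictors that fail to be partially linear, such as truncated ones. In linear regression, leaving the model is known to help [Vaškevičius and Zhivotovskiy, 2020].

## A Appendix

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. We begin with the standard tools that they require.

**Lemma A.1** (Testing). *Let $P_\tau\in\mathcal P$ for $\tau\in\{\pm1\}^k$. Suppose that $n\,\mathrm{KL}(P_\tau,P_{\tau'})\le\zeta$ whenever $\tau$ and $\tau'$ differ in one coordinate. Suppose also that each partially linear $f$ determines a sign vector $\hat\tau(f)$ such that, under every $P_\tau$,*
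$$\mathcal E(f)\ge\frac bk\,\mathrm{Ham}(\hat\tau(f),\tau),$$
*where $\mathrm{Ham}$ is the Hamming distance.*

*(i) If $\zeta\le1/8$ and $\delta\le1/4$, then $\mathfrak M(\mathcal P)\ge b/8$.*

*(ii) If $k=1$, $\delta<1/16$ and $\zeta\le\frac12\log(1/\delta)$, then $\mathfrak M(\mathcal P)\ge b$.*

*Proof.* We use the arguments of Tsybakov [2009, Chapter 2]. In (i), Pinsker's inequality bounds the total variation between neighboring sample laws by $1/4$. For uniform $\tau$, each sign is therefore misjudged with probability at least $3/8$. Since $\mathrm{Ham}\le k$, it follows that $\mathbb P(\mathrm{Ham}\ge k/8)\ge2/7>\delta$. In (ii), the Bretagnolle–Huber inequality shows that one of the two error probabilities is at least $e^{-\zeta}/4>\delta$. □

We apply this using the following fact: for $0\le\varepsilon\le1/2$, the divergence between signs with means $\varepsilon$ and $-\varepsilon$ is $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$.

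For a class $\mathcal F$, write $\mathbb S(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|(P_n-P)f|$. For a finite-dimensional space $E$ with orthonormal basis $(e_j)$, let $E(\rho)$ be its $L^2(P)$-ball of radius $\rho$, and let $\mathrm{lev}_E=\sum_je_j^2$. Then $P\,\mathrm{lev}_E=\dim E$ and $\|\mathrm{lev}_E\|_\infty=\sup_{e\in E(1)}\|e\|_\infty^2$.

**Lemma A.2** (Standard inequalities). *Let $\xi$ be a bounded function with $\|\xi\|\le1$.*

*(i) If $\|f\|\le\sigma$ and $\|f\|_\infty\le b$ for all $f\in\mathcal F$, then with probability at least $1-e^{-x}$,*
$$\sup_{\mathcal F}|(P_n-P)f|\lesssim\mathbb S(\mathcal F)+\sigma\sqrt{x/n}+bx/n.$$
*If $\mathcal F$ has $N$ elements, then $\mathbb S(\mathcal F)\lesssim\sigma\sqrt{\log(2N)/n}+b\log(2N)/n$.*

*(ii) If $\mathcal V$ satisfies (1) and $\|v\|_\infty\le t\lesssim1$ for all $v\in\mathcal V$, then $\mathbb S(\xi\mathcal V)\lesssim t^{1-\alpha/2}/\sqrt n$.*

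*(iii) $\mathbb S(\xi E(\rho))\le\rho\sqrt{P(\xi^2\,\mathrm{lev}_E)/n}$.*

*(iv) For independent positive semidefinite $d\times d$ matrices $A_i$,*
$$\mathbb E\Big\|\sum A_i\Big\|_2\lesssim\Big\|\sum\mathbb EA_i\Big\|_2+\log(2d)\,\mathbb E\max_i\|A_i\|_2.$$
*If $\sum\mathbb EA_i=I$ and $\|A_i\|_2\le b$, then $\sum A_i\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.*

Part (i) is Talagrand's inequality in the form of Bousquet [2002], together with Bernstein's maximal inequality. Part (ii) follows from symmetrization and Dudley's bound, because $\|\xi v\|_n\le\|\xi\|_n\|v\|_\infty$. Part (iii) follows from the Cauchy–Schwarz inequality. For (iv), see Tropp [2012, 2016].

## B The Proof of the Lower Bounds

We construct features $\widetilde W$ with $\|\widetilde W\|_2^2\le B/2$ and Gram matrix at least $I/2$. Then $W=\sqrt{2/B}\,\widetilde W$ satisfies Assumption 3.1, and rescaling affects nothing else. Coordinates are numbered $0,\dots,d-1$, with unit vectors $e_0,\dots,e_{d-1}$. Put $M=\sqrt B/4$, so that $M^2\ge3$.

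Fix a smooth $\psi\ge0$ with compact support in $(0,1)^m$ such that $\int\psi^2=1$ and $\psi^2\le2$. When $k$ is the $m$-th power of an integer, divide the cube into $k$ equal subcubes, and let $\psi_j$ be $\psi$ transported to the $j$-th one. Thus $\int\psi_j^2=1/k$. By scaling, there is $c_\psi\in(0,1/4]$ such that
$$\sum_ja_j\psi_j\in\mathcal H\qquad\text{whenever}\qquad\max_j|a_j|\le c_\psi k^{-1/\alpha}.\tag{3}$$
Set $c_1=\min\{c_\psi^2,1/384\}$. For $x\ge1$, let $[x]$ be the largest $m$-th power not exceeding $x$, so that $[x]\ge2^{-m}x$.

### B.1 Concealed Features

Take $1\le k\le d-1$, $0<p\le M^{-2}$ and $0<\varepsilon\le1/2$, and put
$$\eta=pM^2\le1,\qquad\beta=\sqrt{1-\eta/k}.$$
Let $\mu_1,\dots,\mu_k$ be orthonormal in $L^2([0,1]^m)$, with $\sum_j\mu_j^2\le2k$.

Let $J$ be uniform on $\{1,\dots,k\}$, and let $T$ be a sign with $\mathbb E[T\mid J]=\varepsilon\tau_J$. Independently, draw a fair sign $S$ and a uniform $Z$. With an independent choice of branch, set
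$$\big((V_0,\dots,V_k),\,Y\big)=\begin{cases}(Se_0,\ S)&\text{with probability }1-p,\\ (MS(e_0+Te_J),\ 0)&\text{with probability }p.\end{cases}$$
The remaining coordinates of $V\in\mathbb R^d$ are independent fair signs. The observed features are
$$\widetilde W=V+\beta\sum_{j=1}^k\mu_j(Z)e_j .$$
This defines $P_\tau$.

**Proposition B.1.** *Each $P_\tau$ satisfies Assumptions 3.1 and 3.3, with a Gram matrix of condition number at most $5$. It satisfies Assumption 3.2 for $\kappa\le\eta/(5k)$, and for every $\kappa$ if $\beta=0$. Suppose further that*
$$\sum_ja_j\mu_j\in\mathcal H\qquad\text{whenever}\qquad\max_j|a_j|\le\beta\varepsilon.\tag{4}$$
*Then the hypotheses of Lemma A.1 hold with $b=\eta\varepsilon^2/18$ and $\zeta=3np\varepsilon^2/k$.*

*Proof.* We have $\|\widetilde W\|_2^2\le2(2M^2+d)+4k\le B/4+6d\le B/2$. The pair $(V,Y)$ is centered and independent of $Z$. Hence $\operatorname{Cov}(\widetilde W\mid Z)=\Gamma:=\mathbb E[VV^\top]$, and
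$$\theta^\top\Gamma\theta=(1-p)\theta_0^2+\frac\eta k\sum_{j=1}^k\big(\theta_0^2+2\varepsilon\tau_j\theta_0\theta_j+\theta_j^2\big)+\sum_{j>k}\theta_j^2\ \ge\ \frac\eta{2k}\|\theta\|_2^2.\tag{5}$$

The Gram matrix of $\widetilde W$ is $\Gamma+\beta^2\sum_{j=1}^ke_je_j^\top$. Its diagonal is $(1-p+\eta,1,\dots,1)$, whose entries lie in $[1,2]$. Its off-diagonal part has norm $\eta\varepsilon/\sqrt k\le1/2$. Its eigenvalues therefore lie in $[1/2,5/2]$. Together with (5), this proves the claims about the assumptions.

For $f=h+\langle\theta,\tilde w\rangle$, independence and centering give
$$L(f)=(1-p)(1-2\theta_0)+\theta^\top\Gamma\theta+\mathbb E\Big(h(Z)+\beta\sum_{j=1}^k\theta_j\mu_j(Z)\Big)^2 .$$
The sum of the first two terms is minimized at
$$\theta_0^*=\frac{1-p}{1-p+\eta(1-\varepsilon^2)}\in[1/3,1],\qquad\theta_j^*=-\varepsilon\tau_j\theta_0^*\quad(1\le j\le k),$$
with the other coordinates zero. The last term vanishes for $h^*=-\beta\sum_{j=1}^k\theta_j^*\mu_j$, which belongs to $\mathcal H$ by (4). Consequently, for every $h$,
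$$\mathcal E(f)\ge(\theta-\theta^*)^\top\Gamma(\theta-\theta^*)\ge\frac{\eta\varepsilon^2}{18k}\,\mathrm{Ham}(\hat\tau,\tau),\qquad\hat\tau_j=-\operatorname{sign}\theta_j .$$
Finally, changing $\tau_j$ alters only the law of $T$, and only in the second branch with $J=j$. This event has probability $p/k$, which gives the value of $\zeta$. □

### B.2 The Lower Bound of Theorem 3.1

It suffices to obtain each of the three terms separately.

*The term $BK/n$.* Apply Proposition B.1 with
$$k=[\max\{1,K/5\}],\qquad p=M^{-2},\qquad\mu_j=\sqrt k\,\psi_j,\qquad\varepsilon^2=c_1kB/n .$$
Here $\eta=1$. If $k=1$ then $\beta=0$. Otherwise $k\le d/5$ and $\kappa\le1/(5k)$. In both cases $k\le d-1$ and Assumption 3.2 holds.

Since $k\le k_2$, we have $k\varepsilon^2\le c_1k^{-2/\alpha}$. Hence $\varepsilon\le1/4$, and (3) implies (4). Also $\zeta=48c_1\le1/8$. Lemma A.1(i) gives $\mathfrak M\ge\varepsilon^2/144\gtrsim BK/n$.

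*The term $B\log(1/\delta)/n$.* For $\delta\ge1/16$ it is dominated by the previous term. Otherwise take $k=1$, $p=M^{-2}$ and $\varepsilon^2=B\log(1/\delta)/(96n)$, which is at most $1/4$ by (2). Then $\beta=0$ and $\zeta=\frac12\log(1/\delta)$, so Lemma A.1(ii) applies.

*The term $k_0/n$.* This is the classical construction. Let $k=[k_0]$ and $a^2=c_1k/n\le c_1k^{-2/\alpha}$. Take $Z$ uniform, let $\widetilde W$ consist of independent fair signs, and let $Y$ be a sign with conditional mean $a\sum_j\tau_j\psi_j(Z)$. Assumptions 3.1 to 3.3 hold with $\kappa=1$, and the model is well specified by (3). By Bessel's inequality, Lemma A.1 applies with $\hat\tau_j=\operatorname{sign}\mathbb E[f\psi_j(Z)]$, $b=a^2$ and $\zeta=3c_1$. □

### B.3 The Lower Bound of Theorem 3.2

The first term of the rate equals $Bk_1/n$. In view of Appendix B.2, it remains to obtain this term when $k_1\ge1$. Let $k=[k_1]$, $p=M^{-2}$ and $\varepsilon^2=c_1kB/n$. Then $M^2\varepsilon^2\le c_1k^{-2/\alpha}$, and in particular $\varepsilon\le1/4$.

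Choose $z_j$ with $\psi_j(z_j)=1$, and let $z_0=0$. With $S,J,T$ as before, set
$$(Z,\widetilde W_0,Y)=\begin{cases}(z_0,S,S)&\text{with probability }1-p,\\(z_J,MT,0)&\text{with probability }p.\end{cases}$$
The other features are independent fair signs. Then $\|\widetilde W\|_2^2\le M^2+d\le B/2$, and the Gram matrix is $\operatorname{diag}(2-p,1,\dots,1)$. Moreover $\mathbb E\operatorname{Var}(\widetilde W_0\mid Z)=2-p-\varepsilon^2$, so Assumption 3.2 holds with $\kappa=1/2$.

The risk of $f=h+\langle\theta,\tilde w\rangle$ is
$$(1-p)\big[(1-\theta_0)^2+h(z_0)^2\big]+\frac pk\sum_{j=1}^k\big(h(z_j)+\theta_0M\varepsilon\tau_j\big)^2+(1-\varepsilon^2)\theta_0^2+\sum_{j\ge1}\theta_j^2 .$$
Over all partially linear functions, it is minimized by
$$\theta^*=\theta_0^*e_0,\qquad\theta_0^*=\frac{1-p}{2-p-\varepsilon^2}\in[1/3,1],\qquad h^*=-\theta_0^*M\varepsilon\sum_j\tau_j\psi_j .$$
By (3), $h^*\in\mathcal H$. Thus $\mathcal E(f)=\|f-f^*\|^2$ by Pythagoras' theorem. Since $\mathbb E[(a+a'T)^2\mid J]\ge(1-\varepsilon^2)a^2$ for all real $a,a'$,
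$$\mathcal E(f)\ge\frac{3p}{4k}\sum_{j=1}^k\big(h(z_j)-h^*(z_j)\big)^2\ge\frac{\varepsilon^2}{12k}\,\mathrm{Ham}(\hat\tau,\tau),\qquad\hat\tau_j=-\operatorname{sign}h(z_j).$$
Again $\zeta=48c_1$, so Lemma A.1(i) gives $\mathfrak M\gtrsim Bk_1/n$. □

### B.4 The Proof of Theorem 3.3(ii)

Bumps do not satisfy Assumption 3.4 uniformly in $k$, so we replace them with a trigonometric system of the kind used by Rudin [1960]. Fix an integer $\ell\ge q/2$. Choose positive integers $n_1,\dots,n_k$ greedily so that their $\ell$-fold sums are distinct up to the order of the summands. Each step excludes at most $\ell k^{2\ell-1}$ values, so $n_j\lesssim k^{2\ell}$.

Let $\mu_j(z)=\sqrt2\cos(2\pi n_jz^{(1)})$, where $z^{(1)}$ is the first coordinate. Expanding the $\ell$-th power of $\sum_ja_je^{2\pi in_jz^{(1)}}$ and applying Parseval's identity gives
$$\Big\|\sum_ja_j\mu_j\Big\|_{L^{2\ell}}\le\sqrt2\,(\ell!)^{1/(2\ell)}\|a\|_2 .$$
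Differentiating term by term shows that (4) holds if $\varepsilon\le ck^{-\omega}$, where $\omega=1+2\ell\lceil s\rceil$ and $c$ is small.

Take $p=M^{-q}$. By Minkowski's and Khintchine's inequalities,
$$\|\langle\theta,V\rangle\|_{L^q}\le\big(1+\sqrt2\,p^{1/q}M+\sqrt q\big)\|\theta\|_2\lesssim\|\theta\|_2 .$$
The Gram matrix is at least $I/2$, so Assumption 3.4 holds with $\Lambda$ depending only on $q$.

Now $M^2\asymp k_0=n^{2/q^*}$, and hence $np\asymp n^{1-q/q^*}$. Choose $\gamma>0$ such that $\gamma<2/q^*$ and $\gamma(1+2\omega)<1-q/q^*$. Set $k=\lceil n^\gamma\rceil$ and $\varepsilon^2=k/(24np)$. For large $n$ we have $k\le d-1$, and $\varepsilon k^\omega\to0$. Proposition B.1 therefore applies with $\zeta=1/8$, giving
$$\mathfrak M\ge\eta\varepsilon^2/144\gtrsim M^2k/n\gtrsim n^\gamma B/n .$$
Since $B\asymp k_0$, this is the claim. □

## C The Proof of the Upper Bounds

Replacing $W$ by $\Sigma^{-1/2}W$ changes neither $\mathcal G$ nor Assumptions 3.2 to 3.4. We may therefore assume that $\Sigma=I$ and $\|W\|_2^2\le B$. Then $\mathrm{lev}_{\mathcal G}\le B$ and $\|g\|_\infty\le\sqrt B\|g\|$ for $g\in\mathcal G$.

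Let $\Pi$ be the orthogonal projection onto $\mathcal G$, and write $v^\perp=v-\Pi v$. Put $\xi=Y-f^*(X)$. Since $L(f^*)\le L(0)$ and $g^*=\Pi(Y-h^*)$, we have
$$\|\xi\|\le1,\qquad\|g^*\|\le2,\qquad\|\xi\|_\infty\le4\sqrt B,\qquad\|v^\perp\|_\infty\le2\sqrt B\|v\|_\infty .$$
Let $\hat\Sigma=P_nWW^\top$. By (2) and Lemma A.2(iv), $\mathbb E\|\hat\Sigma\|_2\lesssim1$, and $\hat\Sigma\succeq I/2$ with probability at least $1-\delta/2$.

For $0<r\le1$, define
$$\mathcal D_r=\{\Delta\in\mathcal H+\mathcal G-f^*:\|\Delta\|\le r\},\qquad\mathcal U_r=\{u\in\mathcal H-h^*:\|u^\perp\|\le r\}.$$
For each $\Delta\in\mathcal D_r$, fix a representation $\Delta=u+g$ with $u\in\mathcal H-h^*$ and $g\in\mathcal G$. Then $\Delta^\perp=u^\perp$, so $u\in\mathcal U_r$. Also $\|\Delta^\perp\|_\infty\le4\sqrt B$ and $\|\Pi\Delta\|_\infty\le\sqrt B$.

### C.1 Reduction to the Multiplier Process

**Lemma C.1.** *Let $r^2\ge B/n$ and $\hat r=\sup_{u\in\mathcal U_r}\|u^\perp\|_n$. Then $\mathbb E\hat r\lesssim r$, and*
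$$\mathbb S\big(\{(u^\perp)^2:u\in\mathcal U_r\}\big)+\mathbb S\big(\{u^\perp g:u\in\mathcal U_r,\ g\in\mathcal G(r)\}\big)\lesssim r\sqrt{B/n}.$$

*Proof.* Call the first term $Q$. We bound it by the argument of Guédon et al. [2007]. For $u,u'\in\mathcal U_r$,
$$\|(u^\perp)^2-(u'^\perp)^2\|_n\le4\hat r\sqrt B\,\|u-u'\|_\infty .$$
Since $0\in\mathcal U_r$, symmetrization, Dudley's bound and (1) give $Q\lesssim\sqrt{B/n}\,\mathbb E\hat r$. On the other hand, $\mathbb E\hat r\le\sqrt{r^2+Q}$. Solving these inequalities proves the claims on $Q$ and $\hat r$.

By symmetrization, the second term is at most $2r\,\mathbb E\sup_{u\in\mathcal U_r}\|F(u)\|_2$, where
$$F(u)=\frac1n\sum_i\sigma_iu^\perp(X_i)W_i$$
and the $\sigma_i$ are fair signs. For fixed vectors $a_i$ we have [Pinelis, 1994]
$$\mathbb P\Big(\Big\|\sum\sigma_ia_i\Big\|_2>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum\|a_i\|_2^2}\Big).$$
Given the sample, $\|F(u)-F(u')\|_2$ is therefore subgaussian with scale at most
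$$\sqrt{B/n}\,\|(u-u')^\perp\|_n\le\sqrt{B/n}\,\big(1+\|\hat\Sigma\|_2^{1/2}\big)\|u-u'\|_\infty .$$
Dudley's chaining, with norms in place of absolute values, gives $\mathbb E\sup_u\|F(u)\|_2\lesssim\sqrt{B/n}$. □

**Lemma C.2.** *Let $\nu\ge B$, and suppose that*
$$\mathbb S(\xi\mathcal D_r)\lesssim r\sqrt{\nu/n}\qquad\text{whenever }\nu/n\le r^2\le1.\tag{6}$$
*There is a constant $C_1$ such that, if $r^2:=C_1(\nu+B\log(2/\delta))/n\le1$, then $\mathcal E(f_n)\le r^2$ with probability at least $1-\delta$.*

*Proof.* For $\Delta\in\mathcal D_r$, put $\chi_\Delta=2\xi\Delta-(\Delta^\perp)^2-2\Delta^\perp\,\Pi\Delta$. Expanding the squares gives
$$\mathcal E(f^*+\Delta)=\|\Pi\Delta\|^2-P\chi_\Delta,\qquad L_n(f^*+\Delta)-L_n(f^*)=\|\Pi\Delta\|_n^2-P_n\chi_\Delta .$$
Convexity of $\mathcal H+\mathcal G$ implies $\mathcal E(f)\ge\|f-f^*\|^2$ throughout this class. In particular $\mathcal E(f^*+\Delta)\ge\|\Pi\Delta\|^2$. Hence, on the event $\hat\Sigma\succeq I/2$,
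$$L_n(f^*+\Delta)-L_n(f^*)\ge\tfrac12\mathcal E(f^*+\Delta)-(P_n-P)\chi_\Delta .\tag{7}$$

We have $\|\chi_\Delta\|\lesssim r\sqrt B$ and $\|\chi_\Delta\|_\infty\lesssim B$. By (6) and Lemma C.1, $\mathbb S(\{\chi_\Delta:\Delta\in\mathcal D_r\})\lesssim r\sqrt{\nu/n}$. For large $C_1$, Lemma A.2(i) then shows that, with probability at least $1-\delta/2$,
$$\sup_{\Delta\in\mathcal D_r}(P_n-P)\chi_\Delta<r^2/2 .$$

Suppose that both events occur and that $\mathcal E(f_n)>r^2$. Some point $f^*+\Delta$ on the segment from $f^*$ to $f_n$ has excess risk exactly $r^2$, and thus $\Delta\in\mathcal D_r$. Convexity of $L_n$ gives $L_n(f^*+\Delta)\le L_n(f^*)$, which contradicts (7). □

Below we verify (6) for
$$\nu=B\max\{k_1,K\},\qquad\nu=k_0+BK,\qquad\nu=k_0+B,$$
under the hypotheses of Theorems 3.2, 3.1 and 3.3(i), respectively. In each case $\nu/n\le2(B/n)^{1/2}$. The requirement $r\le1$ in Lemma C.2 therefore follows from (2) when $C_0$ is large, and the three upper bounds follow.

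### C.2 The Upper Bound of Theorem 3.2

This argument works for every $\kappa\in[0,1]$. Let $k=\max\{k_1,K\}$, $t=k^{-1/\alpha}$ and $r^2\ge Bk/n$. The inequality $k\ge k_1$ gives
$$t^2\le kB^2/n\le Br^2.\tag{8}$$

Cover $\mathcal H-h^*$ by $\exp(O(k))$ supremum-norm balls of radius $t$. Partition $\mathcal D_r$ according to a ball containing $u$, and pick a representative $\Delta_i$ in each nonempty cell. Every $\Delta\in\mathcal D_r$ can then be written as
$$\Delta=\Delta_i+v+\tilde g,\qquad v\in\mathcal H-\mathcal H,\quad\|v\|_\infty\le2t,\quad\tilde g\in\mathcal G,\quad\|v+\tilde g\|\le2r .$$
We bound the contribution of each summand to $\mathbb S(\xi\mathcal D_r)$.

Since $\|\xi\Delta_i\|\le4r\sqrt B$ and $\|\xi\Delta_i\|_\infty\le20B$, Lemma A.2(i) bounds the contribution of the representatives by a constant times $r\sqrt{Bk/n}+Bk/n\le2r\sqrt{Bk/n}$. By Lemma A.2(ii) and (8), the contribution of $v$ is at most a constant times $t\sqrt{k/n}\le r\sqrt{Bk/n}$.

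For $\tilde g$ we use Lemma A.2(iii) in one of three ways.

- **If $K=1/\kappa$.** Since $v$ is a function of $Z$, Assumption 3.2 gives $\kappa\|\tilde g\|^2\le\|v+\tilde g\|^2\le4r^2$. The contribution is at most $2r\sqrt{B/(\kappa n)}$.
- **If $K=d$.** By (8), $\|\xi\tilde g\|\le\|\xi(v+\tilde g)\|+\|\xi v\|\le10r\sqrt B$. Apply the lemma to the space $\xi\mathcal G$, with multiplier one. This space has dimension at most $d$, so the contribution is at most $10r\sqrt{Bd/n}$.
- **If $K=k_2$.** The inequality $k\ge k_2$ gives $t^2\le k^2B/n\le kr^2$. Hence $\|\tilde g\|\le2r+2t\le4r\sqrt k$, and the contribution is at most $4r\sqrt{Bk/n}$.

In each case (6) holds with $\nu=Bk$. □

### C.3 The Upper Bound of Theorem 3.1

If $K=k_2$, then $k_2\le d\le B$, and
$$k_1^{1+2/\alpha}=\frac n{B^2}\le\frac n{Bk_2}=k_2^{1+2/\alpha}.$$
Thus $k_1\le K$, and Appendix C.2 already gives the result. We may therefore assume that $K=\min\{1/\kappa,d\}$. Let $r^2\ge(k_0+BK)/n$.

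Divide the cube into $\lceil k_0^{1/m}\rceil^m$ equal subcubes. Let $E$ be the space of functions of $Z$ that are polynomials of degree less than $\lceil s\rceil$ on each subcube, and let $\Pi_E$ be the orthogonal projection onto $E$. Since $Z$ is uniform, rescaling each subcube shows that $\mathrm{lev}_E\lesssim k_0$ and $\|\Pi_Ef\|_\infty\lesssim\|f\|_\infty$. Taylor's theorem then gives, for $u\in\mathcal H-h^*$,
$$\|u-\Pi_Eu\|_\infty\lesssim k_0^{-1/\alpha}=\sqrt{k_0/n}\le r .$$

Decompose $\Delta=u+g\in\mathcal D_r$ as
$$\Delta=(u-\Pi_Eu)+\Pi_E\Delta+(g-\Pi_Eg).$$
The first summand ranges over a class satisfying (1), so it contributes $O(k_0/n)$ by Lemma A.2(ii). The second lies in $E(r)$ and contributes $O(r\sqrt{k_0/n})$ by Lemma A.2(iii).

The third summand has norm $O(r)$ and lies in $E'=\{g-\Pi_Eg:g\in\mathcal G\}$. As $\dim E'\le d$, we have $P(\xi^2\,\mathrm{lev}_{E'})\le16Bd$. If $\kappa>0$, Assumption 3.2 also gives
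$$\|g-\Pi_Eg\|_\infty\lesssim\sqrt B\,\|g\|\le\sqrt{B/\kappa}\,\|g-\Pi_Eg\|,$$
so that $\mathrm{lev}_{E'}\lesssim B/\kappa$. Thus $P(\xi^2\,\mathrm{lev}_{E'})\lesssim BK$, and the third summand contributes $O(r\sqrt{BK/n})$. This proves (6) with $\nu=k_0+BK$. □

### C.4 The Proof of Theorem 3.3(i)

Let $r^2\ge(k_0+B)/n$ and write $\Delta=u^\perp+\Pi\Delta$. The second summand contributes at most $r\sqrt{B/n}$ by Lemma A.2(iii). It remains to bound $\Psi=\mathbb S(\{\xi u^\perp:u\in\mathcal U_r\})$.

For $a\ge0$, put
$$\xi_a=\xi\mathbf 1\{|\xi|>a\},\qquad\hat\omega(a)=\|\xi_a\|_n+\|P_n\xi_a^2WW^\top\|_2^{1/2}.$$
For $u,u'\in\mathcal U_r$, splitting according to whether $|\xi|\le a$ gives
$$\|\xi(u-u')^\perp\|_n\le2a\hat r+\|u-u'\|_\infty\,\hat\omega(a).$$

Symmetrize, and chain through supremum-norm nets of $\mathcal U_r$ at the scales $t_j=2^{1-j}$, starting from $\{0\}$ at $j=0$. At level $j\ge1$ there are $\exp(O(t_j^{-\alpha}))$ links, each of length at most $3t_j$. The subgaussian maximal inequality and Lemma C.1 show that, for any deterministic $a_j\ge0$,
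$$\Psi\lesssim\frac1{\sqrt n}\sum_{j\ge1}t_j^{-\alpha/2}\big(a_jr+t_j\,\mathbb E\hat\omega(a_j)\big).\tag{9}$$
We take $a_j=0$ whenever $t_j\le r$. Note that $r^2\ge k_0/n$ implies $r^{-\alpha/2}\le\sqrt{k_0}$.

*The well-specified case.* Here $f^*=\mathbb E[Y\mid X]$, so $|\xi|\le2$. Thus $\hat\omega(2)=0$ and $\mathbb E\hat\omega(0)\lesssim1$. Taking $a_j=2$ for $t_j>r$ in (9) gives
$$\Psi\lesssim r^{1-\alpha/2}/\sqrt n\le r\sqrt{k_0/n}.$$

*The case $q>q^*$.* We have $\|\xi\|_{L^q}\le2+2\Lambda$, and hence $\mathbb E\max_i\xi(X_i,Y_i)^2\lesssim n^{2/q}$. Since $q>4$, Hölder's inequality gives, for $g\in\mathcal G(1)$,
$$P\xi_a^2+P(\xi_a^2g^2)\lesssim\|\xi_a\|_{L^{2q/(q-2)}}^2\lesssim\max\{1,a\}^{4-q}.$$
By Lemma A.2(iv),
$$\mathbb E\hat\omega(a)\lesssim\max\{1,a\}^{2-q/2}+\pi_n,\qquad\text{where }\pi_n^2=B\log(2d)\,n^{2/q-1}.$$

For $t_j>r$, take $a_j=(t_j/r)^{2/(q-2)}$, so that $t_ja_j^{2-q/2}=a_jr$. Then (9) becomes
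$$\sqrt n\,\Psi\lesssim r^{1-\alpha/2}\Big(1+\sum_{t_j>r}(t_j/r)^{\frac2{q-2}-\frac\alpha2}\Big)+\pi_n .$$
The exponent in the sum is negative precisely because $q>q^*$, so the sum is bounded. Moreover, $d\le n$ and $2/q<\alpha/(2+\alpha)$ imply $\pi_n^2\lesssim Bk_0/n\le r^2k_0$. Thus $\Psi\lesssim r\sqrt{k_0/n}$ again.

In both cases (6) holds with $\nu=k_0+B$. □

## References

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 2002.

O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Subspaces and orthogonal decompositions generated by bounded orthogonal systems. *Positivity*, 2007.

Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.*, 2019.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

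R. Huang and Cs. Szepesvári. A finite-sample generalization bound for semiparametric regression: Partially linear models. *AISTATS*, PMLR 33:402–410, 2014.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

S. Mendelson. Learning without concentration. *J. ACM*, 2015.

P. Müller and S. van de Geer. The partial linear model in high dimensions. *Scand. J. Statist.*, 2015.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.

W. Rudin. Trigonometric series with gaps. *J. Math. Mech.*, 1960.

O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

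J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. van de Geer. On the uniform convergence of empirical norms and inner products, with application to causal inference. *Electron. J. Statist.*, 2014.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

Z. Yu, M. Levine, and G. Cheng. Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli*, 2019.
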